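# A Sharp Margin Threshold for Factorized Online Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The LOMDML algorithm of Wu et al. learns a metric $W^\top W$ from triplets by online gradient descent on $W$, and is asserted to have a mistake bound like that of its unfactorized counterpart. We show that it has none, even at full rank, and we locate the margin at which convergence begins. Suppose that difference vectors have length at most 1, and that a target metric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ orders every triplet with margin $\gamma$. The critical margin is
$$\gamma^*=\min\{(\lambda_1+\lambda_2)/2,\ \lambda_1-\lambda_n\}.$$
Above $\gamma^*$, a small constant step gives finitely many mistakes from every full-rank initialization. Below $\gamma^*$, every bounded, non-summable step schedule admits a stream that causes infinitely many mistakes from all sufficiently small nonzero initializations, of any rank. If the target has rank at most $n-2$ and the initialization is generic, only finitely many rounds are correct. In sufficiently high dimension, at an absolute constant margin and with learning rates at most $1/2$, every nonzero initialization can be made to err in every round.

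**Index Terms**—distance metric learning, online learning, mistake bounds, matrix factorization, lower bounds

## 1 Introduction

Online metric learning improves a retrieval system from a stream of judgments of the form "$p$ is closer to $p^+$ than to $p^-$". Wu, Hoi, Zhao, Miao and Liu [1] give two algorithms for multi-modal data. OMDML updates a matrix for each modality and projects it onto the positive semi-definite (PSD) cone. LOMDML avoids the projection by writing the matrix as $W^\top W$ and taking gradient steps on $W$. Of the two, only LOMDML is used in their larger experiments. They state a mistake bound for OMDML and assert that an analogous bound holds for LOMDML.

One obstacle is evident: if $W$ has a kernel, the target may lie in it. This suggests that extra rows, random initialization or smaller steps would restore the guarantee. The diagonal case supports that view, because there the factorized update behaves like Winnow [6], [7].

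This paper shows that none of these remedies restores it. The update matrices do not commute, so correctly labeled triplets can rotate a direction that the learner has amplified into a direction that later triplets suppress. Our contributions are as follows.

- For every target metric we determine the critical margin $\gamma^*$. Above it, small constant steps give a finite mistake bound from every full-rank initialization (Theorem 1). Below it, correct triplets can multiply $W$ by *any* matrix of positive determinant, and learning fails from all sufficiently small initializations (Theorem 2).
- At an absolute constant margin and in sufficiently high dimension, we force a mistake in every round, for any nonzero initialization and any schedule of learning rates at most $1/2$ (Theorem 3).
- We show that the positive result has no hinge-loss version. From small initializations, $O(\log T)$ correct triplets slightly below the threshold can cause $\Omega(T)$ mistakes (Theorem 4).

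Section 2 discusses earlier work. Section 3 sets up the problem and builds the main construction. Section 4 proves the four theorems, Section 5 draws consequences for multi-modal learning and for Oja's rule, and Section 6 concludes.

## 2 Related Work

Our results touch on online metric learning, factorized gradient descent, and products of matrices.

### 2.1 Online Metric Learning

Additive updates of the metric inherit the perceptron convergence theorem [2], [3], [4], and matrix exponentiated updates also have worst-case guarantees [5]. For the perceptron-type methods, the size of the margin affects the number of mistakes but not its finiteness. Arvanitakis, Chatziafratis and Luo [10] show that triplet accuracy can collapse when the embedding dimension is too small. Our lower bounds apply even when the learner can represent the target exactly.

### 2.2 Factorized Gradient Descent

Amid and Warmuth [6] obtain Winnow-type guarantees for gradient descent on squared weights. Ghai, Lu and Hazan [7] prove sublinear regret for reparameterizations that imitate mirror descent. Li, Wang, Lee and Arora [8] relate this equivalence to a commutation condition, which the map $W\mapsto W^\top W$ violates. That removes a proof technique but does not give a mistake lower bound.

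Known failures of factorized methods include divergence under overly large steps, bad starting points [9], and spurious local minima at restricted rank [11]. Closest to our setting is the work on Oja's rule [12], which is the normalized one-row update with $p^+=p$. Garber [13] bounds its regret in a semi-adversarial model. Price and Xun [14] analyze it on adversarial streams with a large spectral ratio, and Kacham and Woodruff [15] give a stream of nearly logarithmic spectral ratio on which it fails. Shumailov et al. [16] demonstrate attacks on SGD that only reorder clean data. We know of no earlier margin threshold for the factorized triplet update.

### 2.3 Products of Matrices

Ballantine [17] proved that every real matrix of positive determinant is a product of five positive definite matrices. We need a version in which each factor stretches a single direction taken from a prescribed small set.

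Three classical ideas guide our proofs. Invariant cones give growth estimates [18]. Matrix semigroups can be studied through their action on flags [19]. Mixing directions can stabilize a system that contracts volume [20]. All the statements we need are proved below.

## 3 Steering the Factorized Update

### 3.1 Overview

Each update multiplies $W$ by a matrix that depends only on the triplet and the step size. The two terms of $\gamma^*$ correspond to two abilities of an adversary. When $\gamma<(\lambda_1+\lambda_2)/2$, it can stretch two orthogonal directions, and we show that this generates all rotations up to scale. When $\gamma<\lambda_1-\lambda_n$, it can decrease volume. Together these give it complete control.

### 3.2 Notation

- $n\ge2$: the feature dimension. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.
- $M\ne0$: the PSD target, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We use its orthonormal eigenvectors $e_1,\dots,e_n$ as coordinates.
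- $W_t\in\mathbb R^{r\times n}$: the learner's matrix, where $r\ge1$ is arbitrary.
- $S(w,c)=I+(c-1)ww^\top$: the *stretch* by a factor $c>0$ along the unit vector $w$.

A *monomial* matrix has exactly one nonzero entry in each row and column.

### 3.3 Problem Formulation

We treat one modality until Section 5. A triplet enters only through the pair $u=p-p^-$, $v=p-p^+$, and every pair comes from some triplet. The *margin* of the pair is $u^\top Mu-v^\top Mv$. A *$\gamma$-stream* is a sequence of pairs with $\|u_t\|,\|v_t\|\le1$ and margin at least $\gamma>0$.

The learner's score is $f_t=\|W_tv_t\|^2-\|W_tu_t\|^2$. As in [1], a *mistake* means $f_t>0$, and the loss is $\max(0,f_t+1)$. Put $h_t=2\eta_t$, where $\eta_t$ is the learning rate. The gradient step (7) of [1] is then
$$W_{t+1}=W_tA_t,\qquad A_t=I+h_tV_t,\qquad V_t=u_tu_t^\top-v_tv_t^\top. \tag{1}$$
It is applied when $f_t>-\tau$, where $\tau>0$ is the algorithm's margin parameter. Otherwise $W_{t+1}=W_t$. Since the loss vanishes for $f_t\le-1$, we take $\tau\le1$. The schedule $(h_t)$ is fixed in advance; in [1] it is constant.

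We have $\|V_t\|\le1$, and every update satisfies
$$\|W_{t+1}\|_F^2=\|W_t\|_F^2-2h_tf_t+h_t^2\|W_tV_t\|_F^2. \tag{2}$$

### 3.4 Products of Stretches

Three stretches along directions near $e$ can produce an exact stretch along a direction orthogonal to $e$.

**Lemma 1.** *Let $e,w$ be orthonormal and let $c>1$. For $\varepsilon\in(0,\pi/2)$ put $y=\cos\varepsilon\,e-\sin\varepsilon\,w$. There are a unit vector $y'\in\operatorname{span}(e,w)$ and numbers $c'>1$, $a\ge c^4$, $d>1$, all continuous in $\varepsilon$, such that*
$$S(y,c)\,S(y',c')\,S(y,c)=S(e,a)\,S(w,d). \tag{3}$$
*As $\varepsilon\to0$, we have $y'\to e$, $c'\to1+c^2$ and $d\to1$.*

*Proof.* Let $g=c^2e+(1-c^{-2})\sin\varepsilon\cos\varepsilon\,w$ and $g'=S(y,1/c)g$. Take $y'=g'/\|g'\|$ and $c'=1+\|g'\|^2$. The left side of (3) equals $I+(c^2-1)yy^\top+gg^\top$. Its $(e,w)$ entry is zero by the choice of $g$, and its diagonal entries in this plane are
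$$a=1+(c^2-1)\cos^2\varepsilon+c^4,\qquad d=1+(c^2-1)\sin^2\varepsilon+(w^\top g)^2.$$
Finally, $g'\to ce$ as $\varepsilon\to0$. ∎

**Lemma 2.** *Let $\mathcal U$ be an open subset of the unit sphere containing $e_1$ and $(e_1\pm e_2)/\sqrt2$, and let $c_0>1$. Let $\mathcal G$ be the set of finite products of stretches $S(w,c)$ with $w\in\mathcal U$ and $c\ge c_0$. If $\det G>0$, then $\kappa G\in\mathcal G$ for all sufficiently large $\kappa$.*

*Proof.* We start with a planar fact. Take two orthonormal bases of a plane that define different pairs of axes. Then every element of $SL_2(\mathbb R)$ is a product of matrices of the form $\operatorname{diag}(s,1/s)$, $s>0$, in one basis or the other.

To see this, let $X$ and $Y$ be $\operatorname{diag}(1,-1)$ in the two bases. The products form a group containing the one-parameter subgroups generated by $X$, $Y$ and $e^XYe^{-X}$. The first two generators are independent and symmetric, and the third is not symmetric, so they span the traceless matrices. By the inverse function theorem the group contains a neighborhood of $I$. It therefore equals the connected group $SL_2(\mathbb R)$.

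*Step 1.* We claim that for every $j\ne2$ and every rotation $O$ of the plane $(e_2,e_j)$, some positive diagonal $D$ satisfies $OD\in\mathcal G$.

For $j=1$, use the basis $(e_1\pm e_2)/\sqrt2$ and a slightly rotated copy. Both lie in $\mathcal U$. If $(w,w')$ is either basis, then $S(w,\kappa s)S(w',\kappa/s)\in\mathcal G$ for large $\kappa$. The planar fact gives the claim.

For $j\ge3$, let $w$ be any unit vector in the plane $(e_2,e_j)$. Apply Lemma 1 with $e=e_1$, $c=c_0$ and small $\varepsilon$. For every $d>1$ close enough to 1, it gives $S(e_1,a)S(w,d)\in\mathcal G$ for some $a$. Taking powers extends this to every $d>1$. The factors $S(e_1,a)$ commute with the others, so the planar fact again gives the claim.

*Step 2.* Taking quarter turns in Step 1 gives monomial matrices in $\mathcal G$ for all transpositions $(2\ j)$, hence for all permutations. For $i\ge2$, let $N_i\in\mathcal G$ be monomial with permutation $(1\ i)$. Then $N_i^4$ is positive diagonal, and
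$$N_i\,S(e_1,c)\,N_i^3=S(e_i,c)\,N_i^4\in\mathcal G\qquad(c\ge c_0).$$
Multiply these matrices and $S(e_1,c)$, choosing each $c$ separately. It follows that $\mathcal G$ contains every diagonal matrix whose diagonal entries are all sufficiently large.

*Step 3.* Let $\Gamma$ consist of the positive multiples of elements of $\mathcal G$. It is closed under products and contains all positive diagonal matrices. By Step 1 it contains all rotations of the planes $(e_2,e_j)$, and these generate $SO(n)$. By the singular value decomposition, $G\in\Gamma$. Since $\kappa I\in\mathcal G$ for all large $\kappa$, the lemma follows. ∎

### 3.5 From Stretches to Triplets

Fix $s_0\in(0,1)$ and $H>0$, and put $q=s_0^{-1/2}>1$. A *block* is a matrix
$$S(w,c)\,S(z,1/b),\qquad w\perp z,\quad c\ge c_0,\quad 1\le b\le c^q, \tag{4}$$
where $c_0$ is given by the next lemma.

**Lemma 3.** *There is $c_0=c_0(s_0,H)>1$ with the following property. For every block (4) and all steps $h_t\in(0,H]$, there is a run of pairs $(\sqrt s\,w,\sqrt{s'_t}\,z)$, with $s\in[s_0,1]$ and $s'_t\in[0,1]$, whose partial products have the form $S(w,c^\alpha)S(z,b^{-\alpha})$ with $\alpha\in[0,1]$. Either the run ends with $\alpha=1$, or it is infinite and $\sum h_t<\infty$. If $b>1$, the $s'_t$ are bounded below by a positive number depending only on $s_0,H,b,c$.*

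*Proof.* Since $s_0<1/q$, we have
$$\chi=\sup_{0<h\le H}\frac{\ln(1+hs_0)}{\ln(1+h/q)}<1.$$
Choose $c_0$ so that $(c(1+H))^\chi\le c$ for all $c\ge c_0$.

Let $k$ be the least integer with $\prod_{t\le k}(1+h_t/q)\ge c$. This product is at most $c(1+H)$, so $\prod_{t\le k}(1+h_ts_0)\le c$. Hence some $s\in[s_0,1/q]$ gives $\prod_{t\le k}(1+h_ts)=c$. If no such $k$ exists, then $\sum h_t<\infty$, and we use $s=1/q$ forever.

Define $s'_t$ by
$$1-h_ts'_t=(1+h_ts)^{-\ln b/\ln c}. \tag{5}$$
The right side lies between $(1+h_ts)^{-q}\ge1-qh_ts\ge1-h_t$ and 1, so $s'_t\in[0,1]$. The partial products have the required form. If $b>1$, then $s'_t$ extends to a positive continuous function of $(h_t,s)$ on $[0,H]\times[s_0,1/q]$, which gives the lower bound. ∎

A list of blocks is thus realized exactly under every non-summable schedule bounded by $H$. Every partial product has norm at most the product of the blocks' parameters $c$, whatever the schedule.

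## 4 Theoretical Analysis

Throughout, $\gamma^*=\min\{(\lambda_1+\lambda_2)/2,\ \lambda_1-\lambda_n\}$.

### 4.1 Above the Critical Margin

**Theorem 1.** *Let $W_1$ have rank $n$ and least singular value $\sigma$. Let the step $h$ be constant, let $\delta>0$, and put $\Lambda=\ln\big((\|W_1\|_F^2+2/h)/\sigma^2\big)$. On every $\gamma$-stream, the number of updates, and hence of mistakes, is at most*

*(a) $3\Lambda/h$, if $\gamma\ge(\lambda_1+\lambda_2)/2+\delta\lambda_1$ and $h\le\delta$;*

*(b) $4n\Lambda/(h\delta)$, if $\gamma\ge\lambda_1-\lambda_n+\delta\lambda_1$ and $h\le\delta/(4n)$.*

*Proof.* Scale $M$ and $\gamma$ so that $\lambda_1=1$. An update requires $f_t>-1$, so by (2) it multiplies $\|W\|_F^2+2/h$ by at most $1+h^2$. After $N$ updates,
$$\|W\|_F^2\le\sigma^2e^\Lambda(1+h^2)^N. \tag{6}$$

(a) Write $x=(x_1,\bar x)$ and $Q(x)=x_1^2-\|\bar x\|^2$. For a pair in the stream put $g=u_1^2-v_1^2$, where the subscripts denote coordinates. Then $\|\bar u\|^2\le1-g$, so $\gamma\le g+\lambda_2(1-g)$. This gives $(1-\lambda_2)(g-\frac12)\ge\delta$. Hence $g\ge\frac12+\delta$, $\|\bar u\|^2\le\frac12-\delta$, and $\delta\le\frac12$.

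For every $x$,
$$\begin{aligned}Q(Ax)&=Q(x)+2h\big[gx_1^2-(\bar u^\top\bar x)^2+(\bar v^\top\bar x)^2\big]+h^2Q(Vx)\\&\ge(1+h)Q(x)+(2h\delta-h^2)\|x\|^2\ \ge\ (1+h)Q(x).\end{aligned}$$
Choose $z$ with $\|z\|\le1$ and $W_1^\top z=\sigma e_1$. Each update replaces $W^\top z$ by $AW^\top z$. Therefore
$$\|W\|_F^2\ge Q(W^\top z)\ge\sigma^2(1+h)^N.$$
Compare this with (6), using $\ln\frac{1+h}{1+h^2}\ge\frac{h-h^2}{1+h}\ge h/3$.

(b) Here $\gamma\le\|u\|^2-\lambda_n\|v\|^2\le1-\lambda_n+\lambda_n(\|u\|^2-\|v\|^2)$, so $\|u\|^2-\|v\|^2\ge\delta$. Thus
$$\det A=(1+h\|u\|^2)(1-h\|v\|^2)+h^2(u^\top v)^2\ge1+h\delta-h^2\ge e^{h\delta/4}.$$
It follows that $\|W\|_F^2\ge\det(W^\top W)^{1/n}\ge\sigma^2e^{Nh\delta/(2n)}$. Compare this with (6), using $h^2\le h\delta/(4n)$. ∎

**Remark.** The rank assumption cannot be dropped. If $W_1e_1=0\ne W_1e_2$ and $h<1$, the repeated pair $(e_1,e_2)$ is always a mistake, although its margin for $e_1e_1^\top$ is 1.

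### 4.2 Below the Critical Margin

**Theorem 2.** *Let $0<\gamma<\gamma^*$ and $H>0$. There is $\rho>0$, depending only on $M,\gamma,H,\tau$, such that the following hold for every schedule $h_t\in(0,H]$ with $\sum h_t=\infty$.*

*(a) Every matrix of positive determinant equals $A_1\cdots A_T$ for some finite $\gamma$-stream.*

*(b) There is a $\gamma$-stream on which, for every $r$ and every $W_1$ with $0<\|W_1\|\le\rho$, we have $W_t\to0$ and the learner makes infinitely many mistakes. For a constant step $h$ the stream is periodic, and the fraction of mistakes in each period is at least a positive constant independent of $h$ and $W_1$.*

*(c) If $\operatorname{rank}M\le n-2$, there is a $\gamma$-stream on which all but finitely many rounds are mistakes, for every $r$ and every $W_1$ with $\|W_1\|\le\rho$ and $W_1e_n\ne0$.*

*Proof.* Choose $s_0<1$ with $s_0(\lambda_1+\lambda_2)/2>\gamma$ and $s_0\lambda_1-\lambda_n>\gamma$. Take $q$ and $c_0$ from Section 3.5, and let $\mathcal U$ be the set of unit vectors $w$ with $s_0\,w^\top Mw>\gamma$. This set satisfies the hypothesis of Lemma 2. The run realizing a block (4) is a $\gamma$-stream in each of these cases:

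- $w\in\mathcal U$ and $b=1$;
- $w\in\mathcal U$ and $z\in\ker M$;
- $w=e_1$ and $z=e_n$.

(a) Let $C\in SO(n)$ be a signed permutation matrix of an $n$-cycle. By Lemma 2, some multiple $\kappa C$ is a product of blocks of the first kind. Let $D=S(e_1,c)S(e_n,c^{-q})$, a block of the third kind.

The $n$-th power of a monomial matrix whose permutation is an $n$-cycle is $I$ times the product of its nonzero entries. Hence
$$(\kappa CD)^{2n}=\kappa^{2n}(\det D)^2I=\kappa^{2n}c^{-2(q-1)}I. \tag{7}$$
Taking $c$ large realizes arbitrarily small positive multiples of $I$. Lemma 2 realizes all large multiples of any $G$ with $\det G>0$. Concatenation realizes $G$.

(b) Fix a list of blocks with product $I/2$, and repeat it forever. Call one repetition a *pass*, and let $K$ be the product of the parameters $c$ in a pass. All partial products have norm at most $K$. If $\rho<\sqrt\tau/K$, then by induction $f_t\ge-\|W_t\|^2>-\tau$, and every update is applied.

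Each pass therefore halves $W$, and $W_t\to0$. By (2), a round without a mistake cannot decrease $\|W\|_F$. So every pass contains a mistake.

Now let $h$ be constant. By (5), one round divides $\|W\|_F$ by at most $(1+h)^q$. A pass thus has at least $\ln2/(q\ln(1+h))$ mistakes. Its length is at most $\ln K/\ln(1+hs_0)\le\ln K/(s_0\ln(1+h))$. The fraction of mistakes is at least $s_0\ln2/(q\ln K)$.

(c) Here $n\ge3$ and $e_{n-1},e_n\in\ker M$. We contract $E=\operatorname{span}(e_1,\dots,e_{n-1})$ faster than $e_n$, so that the learned metric is eventually dominated by a direction that the target ignores.

*The stream.* Take the blocks for $\kappa C$ from part (a), now in the space $E$, and let $L$ be their number. Apply Lemma 1 with $e=e_{n-1}$ and $w=e_n$, with $c$ large and $\varepsilon$ small. Give each of the $L$ blocks the second factor $S(e_n,1/d)$. Replace $D$ by the three blocks
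$$S(e_1,c^{1/q})S(y,1/c),\quad S(e_1,(c')^{1/q})S(y',1/c'),\quad S(e_1,c^{1/q})S(y,1/c). \tag{8}$$
For large $c$ and then small $\varepsilon$, all of these are blocks of the second kind. Taking determinants in (3) gives $c^2c'=ad$. Inverting (3), we find that the product of (8) is
$$S(e_1,(ad)^{1/q})\,S(e_{n-1},1/a)\,S(e_n,1/d).$$

A pass consists of these $L+3$ blocks, repeated $2(n-1)$ times. As in (7), its product is $\operatorname{diag}(\mu_1I_{n-1},\mu_2)$, where
$$\mu_1=\kappa^{2(n-1)}\big((ad)^{1/q}/a\big)^2,\qquad \mu_2=d^{-2(n-1)(L+1)}.$$
Since $a\ge c^4$ and $q>1$, choosing $c$ large and then $\varepsilon$ small gives $\mu_1<\frac12<\mu_2<1$. Repeat the pass forever. As in (b), all updates are applied if $\rho$ is small enough.

*The mistakes.* Let $P$ be the product of the updates in the current pass before round $t$, and put $\xi=P^\top e_n$. During the $L$ blocks, $\xi$ is a nonzero multiple of $e_n$ and $u_t\in E$. During (8), $\xi\in\operatorname{span}(e_{n-1},e_n)$ and $u_t$ is parallel to $e_1$. In both cases $\xi^\top u_t=0$.

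Next we check that $\xi^\top z\ne0$ at the start of each block, where $z$ is the direction that the block contracts.

- In the $L$ blocks, $z=e_n$.
- In the first block of (8), $e_n^\top y=-\sin\varepsilon\ne0$.
- If $\xi^\top y'=0$ at the second block, that block leaves $\xi$ unchanged. Then $e_n$ is an eigenvector of $S(y,c^{-2})$. This is impossible, since $y$ is neither parallel nor orthogonal to $e_n$.
- The third block multiplies $\xi^\top y$ by $1/c$ and ends with $\xi$ a nonzero multiple of $e_n$. So $\xi^\top y\ne0$ at its start.

These finitely many starting values do not depend on the schedule or on the pass. Within a block, $|\xi^\top z|$ is divided by at most $b$. By the last assertion of Lemma 3, some $\omega>0$ satisfies $|\xi^\top v_t|\ge\omega$ in every round.

After $j$ complete passes,
$$\mu_2^{-j}W_t=(W_1e_n)\xi^\top+O\big((\mu_1/\mu_2)^j\big).$$
Hence $\mu_2^{-2j}f_t\ge\omega^2\|W_1e_n\|^2-o(1)$, which is positive for all large $j$. ∎

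**Remark.** The streams do not depend on $W_1$, so randomizing a small initialization does not help. Smallness is also only a matter of units. Scaling the features by $R$ is equivalent to replacing $(W_1,h_t)$ by $(RW_1,R^2h_t)$, and $\rho$ is uniform over schedules bounded by $H$. Thus any given initialization is small enough on features of small enough radius, at the same relative margin.

### 4.3 Arbitrary Initializations

At a smaller constant margin, we can drop the conditions on $\|W_1\|$ and $\sum h_t$.

**Theorem 3.** *There are absolute constants $\gamma_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $M=e_1e_1^\top$. For every schedule $h_t\in(0,1]$, there is a $\gamma_0$-stream on which every round is a mistake. This holds for every $\tau$, every $r$, and every $W_1$ whose first $n_0$ columns are nonzero and have lengths within a factor 2 of each other.*

The condition holds for the identity and for every $\pm1$ matrix. Moreover, for any $W_1\ne0$ the Schur–Horn theorem gives an orthonormal basis in which $W_1^\top W_1$ has constant diagonal. The algorithm commutes with orthogonal changes of basis, so *every* nonzero initialization errs in every round on some stream with a rank-one target.

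*Proof.* Take $c_0$ from Lemma 3 with $s_0=1/4$ and $H=1$. Apply Lemma 2 in the plane $(e_1,e_2)$ with $\mathcal U=\{w:(e_1^\top w)^2>1/4\}$. It writes $\kappa$ times a quarter turn as $\prod_lS(w_l,c_l)$. Taking determinants gives $\prod_lc_l=\kappa^2$, so $\kappa>1$. Set
$$\zeta=(20\kappa^3)^{-2},\qquad \gamma_0=\zeta/16,\qquad n_0=2+\lceil16\log_2\kappa/\zeta\rceil.$$

Outside the turns defined below, the product $A_1\cdots A_t$ will be monomial. Let $x$ and $y$ be the lengths of its first two columns. For $3\le j\le n_0$, its $j$-th column will always be $m_je_j$ with $m_j>0$. For $i=0,1,2,\dots$, sweep $i$ has two phases.

1. **Shrink.** While $y>2^{-i-1}$, present $(\sqrt\zeta\,e_1,\ e_2/\sqrt2)$.
2. **Turn.** For each $l$ in order, take the run of Lemma 3 for $S(w_l,c_l)$ with steps $\zeta h_t$. In each of its rounds present $(\sqrt{\zeta s}\,w_l,\ e_j/\sqrt2)$, where $j$ maximizes $m_j$.

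Every pair has margin at least $\gamma_0$. A turn replaces $(x,y)$ by $(\kappa y,\kappa x)$. If a phase never ends, the bounds below apply to all of its rounds.

*The first two columns.* We claim that at the start of sweep $i$,
$$2^{-i-1}\le x\le\kappa2^{-i},\qquad 2^{-i-1}\le y\le4\kappa^22^{-i}. \tag{9}$$
This holds for $i=0$. A shrink round multiplies $y$ by $1-h_t/2\ge1/2$, so $y\ge2^{-i-2}$ throughout that phase. Its steps therefore sum to at most $2\ln(16\kappa^2)$, and $x$ grows by a factor of at most $(16\kappa^2)^{2\zeta}\le2$. The phase ends with $x\in[2^{-i-1},2\kappa2^{-i}]$ and $y\in[2^{-i-2},2^{-i-1}]$. The turn then gives (9) for $i+1$.

*The other columns.* In a turn, $\sum\ln(1+h_t\zeta s)\le2\ln\kappa$, and each term is at least $h_t\zeta/8$. So $\sum h_t\le16\ln\kappa/\zeta$. Since $1-h_t/2\ge e^{-h_t}$, a turn divides the geometric mean of the $m_j$ by at most 2. Hence $\max_jm_j\ge2^{-i-1}$ throughout sweep $i$.

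*The mistakes.* Suppose that all earlier rounds were mistakes, so that all earlier updates were applied. The sign of $f_t$ is then unaffected by scaling $W_1$, and we may assume that its first $n_0$ columns have lengths in $[1,2]$. In either phase,
$$\|W_tv_t\|\ge2^{-i-1}/\sqrt2>2^{-i-2}.$$
In a shrink round, $\|W_tu_t\|\le4\kappa\sqrt\zeta\,2^{-i}\le2^{-i-2}$. At the start of a turn, the first two columns of $W$ form a matrix of norm at most $5\kappa2^{-i}$. The turn increases this norm by a factor of at most $\kappa^2$, so $\|W_tu_t\|\le5\kappa^3\sqrt\zeta\,2^{-i}=2^{-i-2}$. In both cases $f_t>0$. ∎

### 4.4 Rare Violations of the Margin

Perceptron-type bounds degrade in proportion to the hinge loss of the target. The bound of Theorem 1 can degrade exponentially.

**Theorem 4.** *Let $n=2$, $M=e_1e_1^\top$ and $0<\gamma_1<\frac12<\gamma_2<1$. Fix a constant step $h\in(0,1)$. There is a $\gamma_1$-stream in which all but $O(\log T)$ of the first $T$ pairs have margin at least $\gamma_2$, and on which every sufficiently small $W_1$ of rank 2 makes $\Omega(T)$ mistakes. The implied constants may depend on all the fixed data.*

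*Proof.* The pair $(\sqrt{\gamma_2}\,e_1,e_2)$ has update matrix $\operatorname{diag}(a,a^{-\nu})$, where $a=1+h\gamma_2$ and $a^{-\nu}=1-h$. Here $\nu>1$, because $a(1-h)<1$.

Choose $\ell_0>\nu/(\nu-1)$. By Theorem 2(a), there are finite $\gamma_1$-streams whose products are $\operatorname{diag}(a^{-\ell_0},1)$ and a quarter turn. Begin with the first of these.

At the start of phase $j$, the product so far is monomial. Its first column has length $a^{-\ell_j}$, and its second has length in $(1/a,1]$. Present the pair above $\lfloor\ell_j\rfloor$ times, followed by the quarter turn. This restores the same form, with
$$\nu(\ell_j-1)\le\ell_{j+1}\le\nu\ell_j+1.$$
Thus $\ell_j=\Theta(\nu^j)$, and the first $T$ rounds contain $O(\log T)$ turns.

All partial products are bounded, so every update is applied when $W_1$ is small. After $k$ repetitions of the pair in phase $j$, the ratio $\|Wv\|/\|Wu\|$ for that pair is at least $a^{\ell_j-(1+\nu)k-O(1)}$. Hence the first $\ell_j/(1+\nu)-O(1)$ rounds of the phase are mistakes. Summing over the completed phases gives $\Omega(T)$ mistakes. ∎

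## 5 Consequences

### 5.1 The Multi-modal Algorithm

With $m$ modalities, LOMDML predicts with a convex combination $\sum_i\theta_t^{(i)}f_t^{(i)}$. When this exceeds $-\tau$, each modality with positive hinge loss takes the step (1).

Suppose that every modality satisfies the hypotheses of Theorem 1. A mistake of the combination forces an update in some modality, and the proof of Theorem 1 needs only that updates have $f_t^{(i)}>-1$. The total number of mistakes is therefore at most the sum of the $m$ bounds.

Conversely, feed each modality a stream from Theorem 2(c) or Theorem 3, under the corresponding hypotheses. By induction all individual scores exceed $-\tau$, so all updates are applied. Once every modality errs, so does every convex combination. These lower bounds thus hold for every $m$ and every rule for choosing the weights.

The bound in [1, Theorem 1] depends on the data through a quantity $F$, the least regularized hinge loss of a single metric. On a $\gamma$-stream the metric $M/\gamma$ has zero loss, so $F$ is bounded independently of $T$. Theorem 3 gives $T$ mistakes on such a stream. Hence LOMDML satisfies no mistake bound of the form $O(F)+o(T)$, at any rank and for any schedule of learning rates at most $1/2$.

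### 5.2 Normalized Margins

We always have $\gamma^*\le\operatorname{tr}(M)/2$, with equality for rank-one targets. We also have $\gamma^*\le\|M\|_F/\sqrt2$, with equality for rank-two projections when $n\ge3$. Over all targets in dimension $n\ge3$, the critical margin is therefore exactly $1/2$ in the trace normalization. In the Frobenius norm used by [1], it is exactly $1/\sqrt2$.

### 5.3 Oja's Rule

Oja's rule for online principal component analysis is $x_{t+1}=A_tx_t/\|A_tx_t\|$, where $A_t=I+hu_tu_t^\top$. Its gain in round $t$ is $(u_t^\top x_t)^2$.

**Corollary 5.** *Let $n\ge2$, $h>0$ and $0<\gamma<1/2$. There are vectors $u_1,\dots,u_T$ in the unit ball, each with $(e_1^\top u_t)^2\ge\gamma$, on which Oja's rule returns to its starting point and gains at most $T/n$, from every unit starting vector.*

*Proof.* Take $M=e_1e_1^\top$, and choose $s_0$ and $\mathcal U$ as in Theorem 2. Lemmas 2 and 3, with $b=1$, give such vectors with $A_1\cdots A_T=\kappa I$. Transposing shows that $x_{T+1}=x_1$ and $\prod_t\|A_tx_t\|=\kappa$.

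Put $c_t=1+h\|u_t\|^2$ and $g_t=(u_t^\top x_t)^2/\|u_t\|^2\in[0,1]$. Two applications of Bernoulli's inequality give
$$\|A_tx_t\|^2=1+(c_t^2-1)g_t\ge c_t^{2g_t}\ge(1+h)^{2(u_t^\top x_t)^2}.$$
Since $\kappa^n=\prod_tc_t\le(1+h)^T$, the total gain is at most $T/n$. ∎

For $n\ge3$ and $\gamma>1/n$, repeating this sequence gives linear regret, even under random initialization.

## 6 Conclusions

We have shown that factorizing the metric destroys the perceptron convergence theorem, for a reason unrelated to rank. With small constant steps, convergence from all full-rank initializations holds above the margin $\min\{(\lambda_1+\lambda_2)/2,\lambda_1-\lambda_n\}$ and fails below it.

We have not treated the boundary value $\gamma=\gamma^*$. For a prescribed large initialization, we prove failure only at an absolute constant margin. Our streams are ordered adversarially and depend on the step schedule, so they do not conflict with the experiments of [1], which use randomly sampled triplets.
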